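\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{The Least Number of One-Dimensional Integrations in Direct Methods of the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik's direct methods for variational problems on an $n$-dimensional box rest on the fact that $n$ successive
integrations along coordinate lines map $L_2$ into $W^{1,2}$. We determine asymptotically how far this number can be
reduced by integrating along curves. For fixed $d$, the least $k$ for which some smooth real vector fields satisfy
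$\|u\|_{W^{d,2}} \le C \|X_k \cdots X_1 u\|_2$ for all test functions on the box equals
$(d + o(1)) \ln n / \ln\ln n$ as $n \to \infty$. This value is attained by explicit polynomial vector fields, for
which the corresponding iterated integral maps the whole of $L_2$ into $W^{d,2}$. As an application, we consider the
Poisson problem on a cube with $L_2$ data and the gradient method with a constant step. The best exponent of worst-case
convergence that a substitution of this type can give is asymptotic to $\ln\ln n / \ln n$, while the original
substitution gives exactly $1/(n-1)$. The constants in the norm and error estimates are allowed to depend on $n$.
\end{abstract}

\section{Introduction}

Let $\Omega \subset \R^n$ be a bounded open box, and consider the variational problem
\begin{equation} \label{MainProblem}
  \min \: \mathcal{I}(u) = \int_{\Omega} f(x, u(x), \nabla u(x)) \, dx \quad \text{subject to} \quad
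  u \in \overline{u} + W^{1,2}_0(\Omega).
\end{equation}
To find the gradient of $\mathcal{I}$ in $W^{1,2}_0(\Omega)$ one has to solve an elliptic boundary value problem
\cite{Neuberger}. Dolgopolik \cite{Dolgopolik} avoids this by the substitution $u = \overline{u} + Tv$, where
$T = T_1 \cdots T_n$ and $T_i$ is the indefinite integral in $x_i$. The $L_2$-gradient of the transformed functional
is then given by quadratures. The substitution is admissible because $T$ maps $L_2(\Omega)$ into $W^{1,2}(\Omega)$.
In particular,
$$
  \|u\|_{W^{1,2}} \le C \|D_n \cdots D_1 u\|_2 \quad \forall u \in C_0^{\infty}(\Omega),
  \qquad D_i = \partial / \partial x_i.
$$
Thus a problem of the first order is solved in a norm of order $n$. As we shall see, the order of the norm governs the
rate of convergence, so that one would like to use as few integrations as possible.

Integration along the trajectories of a vector field with a known flow is as explicit as integration along a
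coordinate line. Therefore, for an integer $d \ge 1$, denote by $\kappa(n, d)$ the least $k$ for which there exist real
vector fields $X_1, \ldots, X_k$ of class $C^{\infty}(\Omega)$, not necessarily distinct, and a constant $C$ such that
\begin{equation} \label{MainIneq}
  \|u\|_{W^{d,2}} \le C \|X_k \cdots X_1 u\|_2 \quad \forall u \in C_0^{\infty}(\Omega).
\end{equation}
Here vector fields are viewed as first order differential operators. The number $\kappa(n,d)$ does not depend on the
box, and $\kappa(n, 1) \le n$ by \cite{Dolgopolik}. If the fields commute, then $n$ of them are indeed necessary. Our
main result is that in general, for fixed $d$ and $n \to \infty$,
\begin{equation} \label{MainAsymp}
  \kappa(n, d) = \frac{d \ln n}{\ln\ln n} \left( 1 + O\left( \frac{(\ln\ln\ln n)^2}{\ln\ln n} \right) \right).
\end{equation}
The vector fields that we construct have polynomial flows, and the iterated integral along them maps all of
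$L_2(\R^n)$ into $W^{d,2}(\R^n)$. Consequently, they yield a direction of steepest descent for \eqref{MainProblem} in
closed form.

The closest earlier results come from two areas. In the theory of subelliptic estimates
\cite{Hormander,RothschildStein} it is known that if the commutators of length at most $s$ span $\R^n$, then the
products of at most $k$ of the fields, taken \emph{all together}, locally control $k/s$ derivatives. The necessity of
such a commutator condition is also classical (cf.~\cite{FeffermanPhong}), and the lower bound in \eqref{MainAsymp} is
an elementary version of it combined with a dimension count. The main point of this article is that a \emph{single}
product attains this bound asymptotically, including the constant.

An iterated integral along $k$ vector fields is also a generalized Radon transform. Under a commutator condition such
transforms gain some positive number of derivatives \cite{CNSW}. Sharp amounts of smoothing have been found, in
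particular, in the plane \cite{Seeger}, for fractional kernels of small order \cite{Street}, for classes of
translation invariant operators \cite{Greenblatt}, and under rank conditions on mixed Hessians \cite{GPT,Gressman}. We
are not aware of earlier work on the least number of factors in \eqref{MainIneq} as a function of $n$.

The plan of our construction is borrowed from the theory of expander graphs. It is a continuous counterpart of the
zig-zag product \cite{RVW}, in its form for iterated semidirect products of groups \cite{ALW,MeshulamWigderson}, and of
the use of long walks to reduce the loss in this product (cf.~\cite{TaShma}). Orders of smoothing play the part of
spectral gaps.

Section~\ref{Section_Examples} explains the mechanism by two examples. In Section~\ref{Section_Fields} we prove
\eqref{MainAsymp}. In Section~\ref{Section_Descent} we return to problem \eqref{MainProblem}, write down the new
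direction of steepest descent, and find the exact order of convergence of the gradient method for the Poisson problem.
The Conclusion treats other exponents of integrability and lists some open questions.

\section{Why Can Fewer Integrations Be Enough?}
\label{Section_Examples}

Throughout the article vector fields are real and infinitely differentiable. Function spaces are complexified when the
Fourier transform is used, and $\langle \xi \rangle = (1 + |\xi|^2)^{1/2}$. In norm estimates, the letters $c$ and $C$
denote positive constants that may depend on the dimension and on the vector fields.

Let us first note that neither oblique lines nor curvilinear coordinates reduce the number of integrations.

\begin{proposition}
If $X_1, \ldots, X_k$ commute and \eqref{MainIneq} holds with $d = 1$, then $k \ge n$.
\end{proposition}

\begin{proof}
Let $k < n$. Near a point where the span of the fields has maximal dimension, the Frobenius theorem provides a smooth
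function $\varphi$ with $\nabla \varphi \ne 0$ and $X_j \varphi = 0$ for all $j$. Take a test function $\chi \ne 0$
supported near this point, and put $u = \chi \cos(\lambda \varphi)$. As $\lambda \to \infty$, the right-hand side of
\eqref{MainIneq} stays bounded and the left-hand side does not.
\end{proof}

For non-commuting fields the situation changes already in $\R^3$. Consider the Heisenberg fields $X = D_1$ and
$Y = D_2 + x_1 D_3$. The field $Z = XY - YX = D_3$ commutes with both of them, so integration by parts gives
$\langle XYu, Zu \rangle = - \langle YXu, Zu \rangle$ for real $u \in C_0^{\infty}(\Omega)$. Hence
$\|Zu\|_2^2 = 2 \langle XYu, Zu \rangle$, which implies $\|Zu\|_2 \le 2 \|XYu\|_2$ and $\|YXu\|_2 \le 3 \|XYu\|_2$. The
Poincar\'e inequalities along $X$ and $Y$ now bound $Yu$, $Xu$ and $u$. Thus $\kappa(3, 1) \le 2$.

For a numerical method one needs more than inequality \eqref{MainIneq}, namely, an explicit inverse of the product that
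is bounded from all of $L_2$ to $W^{1,2}$. Let $X$ be a divergence-free vector field on $\R^n$ whose flow $\Phi_X^t$ is
defined for all $t$. By \emph{the integration along} $X$ we mean the operator
$$
  (J_X v)(x) = \int_0^{\infty} e^{-t} v\big( \Phi_X^{-t}(x) \big) \, dt.
$$
It is a contraction in every $L_p(\R^n)$. One has $J_X (1 + X) u = u$ for $u \in C_0^{\infty}(\R^n)$, and
$(1 + X) J_X v = v$ in the sense of distributions for $v \in L_2(\R^n)$. The weight $e^{-t}$ only serves to make the
operator bounded on the whole space. In particular, $J_{D_i}$ is the Fourier multiplier $(1 + \ii \xi_i)^{-1}$.

\begin{proposition} \label{Prp_Sqrt}
Let $m \ge 2$ and $m < n \le (m^2 + 3m - 2)/2$. Then there exist divergence-free vector fields $X_1, \ldots, X_{2m}$ on
$\R^n$ with affine coefficients such that $J_{X_1} \cdots J_{X_{2m}}$ is bounded from $L_2(\R^n)$ to $W^{1,2}(\R^n)$.
\end{proposition}

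\begin{proof}
Write $x = (y, z) \in \R^m \times \R^{n - m}$. Let the components of $G \colon \R^m \to \R^{n - m}$ be linearly
independent quadratic forms with zero trace. Put
$$
  R = J_{D_1} \cdots J_{D_m}, \qquad (Uv)(y, z) = v(y, z + G(y)).
$$
The operator $U$ is unitary, and $R \, U R U^{-1}$ is the product of the integrations along the fields $D_i$ and
$U D_i U^{-1} = D_i - D_i G \cdot \nabla_z$, $1 \le i \le m$. Since $\nabla_y R$ is bounded in $L_2$, it suffices to
show that $\nabla_z R U R$ is bounded.

The Fourier transform in $z$ turns $RUR$ into the family of operators $R e^{\ii \eta \cdot G} R$ in $L_2(\R^m)$,
$\eta \in \R^{n-m}$. The Hessian $H$ of $\eta \cdot G$ has zero trace, so the sum of its principal minors of order two
is $-\frac12 \operatorname{tr} H^2$. Therefore one of these minors, say the one corresponding to $(y_1, y_2)$, has
modulus at least $c |\eta|^2$. Fix the other variables. The Fourier transform of $e^{\ii \eta \cdot G}$ in $(y_1, y_2)$
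is then bounded by $C / |\eta|$. Hence on the Fourier side the operator
$J_{D_1} J_{D_2} e^{\ii \eta \cdot G} J_{D_1} J_{D_2}$ has a kernel bounded by $C |\eta|^{-1} b(\xi) b(\xi')$, where
$b(\xi) = \langle \xi_1 \rangle^{-1} \langle \xi_2 \rangle^{-1}$ belongs to $L_2(\R^2)$. Consequently,
$\| R e^{\ii \eta \cdot G} R \| \le C / |\eta|$, as required.
\end{proof}

For example, $6$ integrations suffice in dimension $8$, and $26$ suffice in dimension $100$.

Let us describe informally how this argument will be developed. The shear $U$ converts smoothing in $y$ into smoothing
in the much larger group of variables $z$. The resulting operator can take the place of $R$, and a second shear,
depending on $z$, carries the smoothing to a still larger group. A quadratic shear roughly squares the number of
variables and halves the number of derivatives gained per integration. After several such steps there are so many
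variables that one can afford a final shear of very high degree. In the product $RUR$ only one half of each factor $R$
is used by the shear. To make this loss negligible we use long products $RUR \cdots UR$.

\section{Short Products of Vector Fields}
\label{Section_Fields}

\subsection{A Lower Bound}

For a word $w = (j_1, \ldots, j_l)$ in the letters $1, \ldots, k$ put $|w| = l$ and $X_w = X_{j_1} \cdots X_{j_l}$. The
empty word corresponds to the identity operator.

\begin{theorem} \label{Th_Lower}
Let $X_1, \ldots, X_k$ be vector fields on a nonempty open set $\omega \subset \R^n$ such that
\begin{equation} \label{AllWords}
  \|u\|_{W^{d,2}} \le C \sum_{|w| \le k} \|X_w u\|_2 \quad \forall u \in C_0^{\infty}(\omega).
\end{equation}
Then $n \le \sum_{l = 1}^{s} k^l$, where $s = \lfloor k/d \rfloor$. In particular, $k > d \ln n / \ln\ln n$ provided
$n$ is sufficiently large in terms of $d$.
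\end{theorem}

\begin{proof}
Let $0 \in \omega$, and suppose that $n > \sum_{l=1}^s k^l$. The conditions $(X_w \varphi)(0) = 0$, $1 \le |w| \le s$,
are fewer than $n$ homogeneous linear equations for a linear function $\varphi(x) = \xi \cdot x$. Hence they have a
solution with $|\xi| = 1$. For small $\delta > 0$ and any word $w$ put $\psi_w = \delta^{|w| - s - 1} X_w \varphi$, and
define
$$
  E_{\delta} = \big\{ x \bigm| |x_i| \le \delta \ \ \forall i, \quad
  |X_w \varphi(x)| \le \delta^{s + 1 - |w|} \ \text{ whenever } 0 \le |w| \le s \big\}.
$$
This set contains a ball of radius $c \delta^{s+1}$, so its measure satisfies $|E_{\delta}| \ge c \delta^{n(s+1)}$.
Consequently, there exist arbitrarily small $\delta$ with
\begin{equation} \label{Doubling}
  |E_{2\delta}| \le 2^{n(s+1) + 1} |E_{\delta}|,
\end{equation}
since otherwise the measures $|E_{2^{-j} \delta}|$ would decay too fast as $j \to \infty$.

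Choose $\zeta \in C_0^{\infty}(-2, 2)$ equal to $1$ on $[-1, 1]$, and put
$$
  u_{\delta}(x) = \prod_{i = 1}^n \zeta(x_i / \delta) \prod_{0 \le |w| \le s} \zeta(\psi_w(x)).
$$
Then $u_{\delta} = 1$ on $E_{\delta}$ and $u_{\delta} = 0$ outside $E_{2\delta}$. Each function $\psi_w$ is bounded on
$E_{2\delta}$ uniformly in $\delta$. For $|w| \le s$ this follows from the definition of the set, and for $|w| > s$
from the continuity of $X_w \varphi$. The functions $\delta^{|w|} X_w (x_i / \delta)$ are uniformly bounded there as
well. Since $\delta X_j \psi_w = \psi_{(j, w)}$, the chain rule gives $|X_w u_{\delta}| \le C \delta^{-|w|}$ for
$|w| \le k$.

On the other hand, $u_{\delta}$ vanishes outside the layer $|\xi \cdot x| \le 2 \delta^{s+1}$. Applying the Poincar\'e
inequality across this layer $d$ times, and then \eqref{AllWords}, one obtains
$$
  |E_{\delta}|^{1/2} \le \|u_{\delta}\|_2 \le C \delta^{d(s+1)} \|u_{\delta}\|_{W^{d,2}}
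  \le C \delta^{d(s+1) - k} |E_{2\delta}|^{1/2}.
$$
As $d(s+1) > k$, this contradicts \eqref{Doubling} for small $\delta$.

It follows that $n \le 2 k^{k/d}$, i.e. $k \ln k \ge d \ln(n/2)$. Put $L = \ln\ln n$. If $k \le d \ln n / L$, then
$k \ln k \le d \big(1 - L^{-1} \ln(L/d)\big) \ln n$, which is less than $d \ln(n/2)$ for large $n$.
\end{proof}

The theorem applies to \eqref{MainIneq}. It also applies whenever $J_{X_1} \cdots J_{X_k}$ is bounded from $L_2$ to
$W^{d,2}$, because this operator is a left inverse of $(1 + X_k) \cdots (1 + X_1)$.

\begin{remark}
Two groups of variables, as in Proposition~\ref{Prp_Sqrt}, are not enough to attain this bound. Let $d = 1$,
$y \in \R^m$ with $m \le k$, and $X_j = a_j \cdot \nabla_y + A_j(y) \cdot \nabla_z$ with constant vectors $a_j$. For
$\varphi = \eta \cdot z$ the equations in the proof are satisfied if the derivatives of order less than $k$ of all
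functions $\eta \cdot A_j$ vanish at the origin. These are at most $k 4^k$ conditions. Hence $n \le k + k 4^k$, and such
fields require $k \ge c \ln n$ with an absolute constant $c$.
\end{remark}

\subsection{Multiplication by Oscillating Functions}

In this subsection all operators act in $L_2(\R^M)$, and a number $\theta \in (0, 1)$ is fixed. Denote by $\Lambda$ the
Fourier multiplier $\langle \xi \rangle$. For $I \subset \{1, \ldots, M\}$ denote by $B_I$ the Fourier multiplier
$\prod_{i \in I} \langle \xi_i \rangle^{-1}$, and put $B = B_{\{1, \ldots, M\}}$. On the level of symbols one has
\begin{equation} \label{Symbols}
  B^{1/2} \le B_I^{1/2}, \qquad \Lambda^{-\gamma/2} \le B_I^{\gamma / (2|I|)} \quad (\gamma > 0, \ I \ne \emptyset).
\end{equation}
Note that the norm of $A e^{\ii \phi} A$ does not increase when a positive Fourier multiplier $A$ is replaced by a
smaller one.

\begin{lemma} \label{Lm_Interp}
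Let $\phi$ be a real polynomial on $\R^M$, and $I \ne \emptyset$. Suppose that for all fixed values of the variables
$y_i$, $i \notin I$, the distributional Fourier transform of $e^{\ii \phi}$ in the variables $y_i$, $i \in I$, is a
function bounded by $a$. Then for $0 < t \le 1$
$$
  \big\| B_I^{t/2} e^{\ii \phi} B_I^{t/2} \big\| \le C a^{\theta t},
$$
where $C$ depends only on $|I|$, $\theta$ and $t$.
\end{lemma}

\begin{proof}
By the Fubini theorem we may assume that $B_I = B$. Let $b$ be the symbol of $B$, and consider the bounded analytic
family of operators $B^{z/(2\theta)} e^{\ii \phi} B^{z/(2\theta)}$, $0 \le \operatorname{Re} z \le 1$. For
$\operatorname{Re} z = 0$ they are unitary. For $\operatorname{Re} z = 1$ their kernels on the Fourier side are bounded
by $C a \, b(\xi)^{1/(2\theta)} b(\xi')^{1/(2\theta)}$. Since $b^{1/\theta}$ is integrable, their Hilbert--Schmidt norms
do not exceed $Ca$. It remains to apply the three lines theorem at the point $z = \theta t$.
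\end{proof}

The next lemma supplies the quadratic shears. It uses a large linear space of matrices without nonzero elements of
small rank. Such spaces are known as rank-metric codes (see, e.g., \cite{Roth}), and we obtain one by a standard
argument with Wronskians.

\begin{lemma} \label{Lm_Quadratic}
Let $q$ and $\mu$ be positive integers with $2q < M$ and $\mu \le (M - 2q)^2/2$. Then there exists a quadratic mapping
$G \colon \R^M \to \R^{\mu}$ such that for all $\eta \in \R^{\mu}$
\begin{gather}
  \big\| B^{1/2} e^{\ii \eta \cdot G} B^{1/2} \big\| \le C \langle \eta \rangle^{-\theta q}, \label{QuadMixed} \\
  \big\| \Lambda^{-\gamma/2} e^{\ii \eta \cdot G} \Lambda^{-\gamma/2} \big\|
  \le C \langle \eta \rangle^{-\theta \gamma / 2} \qquad (0 < \gamma \le 2q), \label{QuadIso}
\end{gather}
with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
Identify a real symmetric matrix $H = (H_{ij})_{0 \le i, j < M}$ with the polynomial
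$H(t_1, t_2) = \sum H_{ij} t_1^i t_2^j$. The matrices for which this polynomial is divisible by $(t_1 - t_2)^{2q}$ form
a linear space $\mathcal{H}$ of dimension $(M - 2q)(M - 2q + 1)/2 \ge \mu$.

Every nonzero $H \in \mathcal{H}$ has rank greater than $2q$. Indeed, if its rank is $\rho \le 2q$, then
$H(t_1, t_2) = \sum_{i = 1}^{\rho} f_i(t_1) g_i(t_2)$, where the polynomials $f_i$ are linearly independent.
Differentiating in $t_1$ and setting $t_1 = t_2 = t$, one gets $\sum_i f_i^{(j)}(t) g_i(t) = 0$ for $0 \le j < \rho$.
The Wronskian of the $f_i$ is a nonzero polynomial. Hence all $g_i$ vanish, which is impossible.

Choose an injective linear mapping $\eta \mapsto H(\eta)$ from $\R^{\mu}$ to $\mathcal{H}$, and define $G$ by
$\eta \cdot G(y) = \frac12 y \cdot H(\eta) y$. Denote by $H_I(\eta)$ the principal submatrix with index set $I$. A
symmetric matrix of rank $\rho$ has a nonzero principal minor of order $\rho$. Therefore the continuous function
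$\max_{|I| > 2q} |\det H_I(\eta)|$ is positive on the unit sphere. By homogeneity, for each $\eta \ne 0$ there exists
$I$ such that $\rho = |I| > 2q$ and $|\det H_I(\eta)| \ge c |\eta|^{\rho}$.

As a function of the variables indexed by $I$, the phase $\eta \cdot G$ is a quadratic polynomial with Hessian
$H_I(\eta)$. So the Fourier transform of $e^{\ii \eta \cdot G}$ in these variables has the constant modulus
$C |\det H_I(\eta)|^{-1/2}$, and Lemma~\ref{Lm_Interp} applies with $a = C |\eta|^{-\rho/2}$. In view of
\eqref{Symbols}, for $|\eta| \ge 1$ the choice $t = 1$ yields \eqref{QuadMixed}, and the choice $t = \gamma / \rho$
yields \eqref{QuadIso}. For $|\eta| \le 1$ both estimates are trivial.
\end{proof}

For the shear of high degree we repeat the same form on many disjoint groups of variables.

\begin{lemma} \label{Lm_High}
Let $\rho$, $p$, $s$ and $\mu$ be positive integers with $M = \rho p$, $s \ge 2$ and $\mu \le (p/s)^s$. Then there
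exists a polynomial mapping $G \colon \R^M \to \R^{\mu}$ such that for all $\eta \in \R^{\mu}$
$$
  \big\| \Lambda^{-\gamma/2} e^{\ii \eta \cdot G} \Lambda^{-\gamma/2} \big\|
  \le C \langle \eta \rangle^{-\theta \gamma / s} \qquad (0 < \gamma \le \rho),
$$
with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
There are $\binom{p + s - 1}{s} \ge (p/s)^s$ monomials of degree $s$ in $p$ variables. Let the components of
$g \colon \R^p \to \R^{\mu}$ be $\mu$ distinct ones among them. Write $y = (y^1, \ldots, y^{\rho})$ with
$y^j \in \R^p$, and put $G(y) = g(y^1) + \ldots + g(y^{\rho})$.

The expression $\max_{|v| = 1} |\eta \cdot g(v)|$ is a norm of $\eta$. Hence for $\eta \ne 0$ there exists a unit vector
$v \in \R^p$ with $|\eta \cdot g(v)| \ge c |\eta|$. Make an orthogonal change of coordinates in each copy of $\R^p$ so
that $v$ becomes the first basis vector. This does not change $\Lambda$. Let $I$ index the first coordinates of the
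$\rho$ copies, and fix all other coordinates. Then $\eta \cdot G$ becomes a sum
$\phi_1(t_1) + \ldots + \phi_{\rho}(t_{\rho})$ of polynomials of degree $s$, each with leading coefficient
$\eta \cdot g(v)$.

Van der Corput's lemma (\cite{Stein}, Chapter~VIII, Proposition~2) states that if $s \ge 2$ and a smooth real function
$\phi$ satisfies $|\phi^{(s)}| \ge \lambda$ on a bounded interval, then the integral of $e^{\ii \phi}$ over this
interval has modulus at most $C_s \lambda^{-1/s}$, where $C_s$ depends only on $s$. Apply it to $\phi_j(t) - \xi t$ and
let the interval expand to $\R$. It follows that the Fourier transform of $e^{\ii \phi_j}$ is bounded by
$C |\eta|^{-1/s}$, uniformly in the fixed coordinates. Thus Lemma~\ref{Lm_Interp} applies with
$a = C |\eta|^{-\rho/s}$ and $t = \gamma / \rho$. Together with \eqref{Symbols} this gives the result for
$|\eta| \ge 1$, and the case $|\eta| \le 1$ is trivial.
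\end{proof}

\subsection{A Tower of Shears}

Fix integers $d \ge 1$, $r \ge 4$, $\ell \ge 3$ and $h \ge \max\{d, r^{\ell + 2}\}$. Put
\begin{gather*}
  \theta = 1 - \frac1r, \qquad m_0 = 4rh, \qquad m_j = 8 h^{2^j} \quad (1 \le j \le \ell), \qquad
  K = r^{\ell + 1} m_0, \\
  \gamma_j = \theta m_0 \Big( \frac{\theta^2 r}{2} \Big)^j \quad (0 \le j \le \ell), \qquad
  s = \Big\lfloor \frac{\theta^2 r \gamma_{\ell}}{d} \Big\rfloor
    = \Big\lfloor \frac{\theta^{2\ell + 3} K}{2^{\ell} d} \Big\rfloor, \qquad
  \gamma_{\ell + 1} = \frac{\theta^2 r \gamma_{\ell}}{s}.
\end{gather*}
Here $m_j$ will be the size of the $j$th group of variables, and $\gamma_j$, $j \ge 1$, the number of derivatives gained
in this group. Since $\theta^2 r > 2$ and $K = 4 r^{\ell + 2} h \le 4h^2$, one has
\begin{equation} \label{Params}
  d \le \gamma_j \le 4h^2 \quad (0 \le j \le \ell), \qquad \gamma_{\ell + 1} \ge d, \qquad 2 \le s \le h^2.
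\end{equation}
Let $m_{\ell + 1}$ be any integer such that
\begin{equation} \label{LastGroup}
  1 \le m_{\ell + 1} \le h^{(2^{\ell} - 4) s},
\end{equation}
and let $n = m_0 + \ldots + m_{\ell + 1}$. Write $x = (x^{(0)}, \ldots, x^{(\ell + 1)})$ with $x^{(j)} \in \R^{m_j}$.
Denote by $\Lambda_j$ the operator $\Lambda$ acting in the variables $x^{(j)}$. Let $A_0$ be the operator $B$ acting in
the variables $x^{(0)}$, and let $A_j = \Lambda_j^{-\gamma_j}$ for $j \ge 1$.

\begin{lemma} \label{Lm_Shears}
For every $1 \le j \le \ell + 1$ there exists a polynomial mapping $G_j \colon \R^{m_{j-1}} \to \R^{m_j}$ such that in
$L_2(\R^{m_{j-1}})$
$$
  \big\| A_{j-1}^{1/2} e^{\ii \eta \cdot G_j} A_{j-1}^{1/2} \big\| \le C \langle \eta \rangle^{-\gamma_j / (r - 1)}
  \quad \forall \eta \in \R^{m_j}.
$$
\end{lemma}

\begin{proof}
Since $r - 1 = \theta r$, the number $\gamma_j / (r-1)$ equals $\theta \gamma_{j-1} / 2$ for $j \le \ell$, and
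$\theta \gamma_{\ell} / s$ for $j = \ell + 1$.

For $j = 1$ use \eqref{QuadMixed} with $M = m_0$ and $2q = \gamma_0 = 4(r-1)h$. In this case
$(M - 2q)^2/2 = 8h^2 = m_1$.

For $2 \le j \le \ell$ use \eqref{QuadIso} with $M = m_{j-1}$, $2q = M/2$ and $\gamma = \gamma_{j-1}$. In this case
$(M - 2q)^2/2 = m_{j-1}^2/8 = m_j$, and $\gamma \le 4h^2 \le 2q$ by \eqref{Params}.

For $j = \ell + 1$ use Lemma~\ref{Lm_High} with $\rho = 8h^2$, $p = h^{2^{\ell} - 2}$ and $\gamma = \gamma_{\ell}$. Then
$\rho p = m_{\ell}$. By \eqref{Params} and \eqref{LastGroup} one has $\gamma \le \rho$ and
$(p/s)^s \ge h^{(2^{\ell} - 4)s} \ge m_{\ell + 1}$.
\end{proof}

Let $U_j$ be the unitary operator in $L_2(\R^n)$ defined by
$$
  (U_j v)(x) = v\big( x^{(0)}, \ldots, x^{(j-1)}, x^{(j)} + G_j(x^{(j-1)}), x^{(j+1)}, \ldots, x^{(\ell + 1)} \big).
$$
Let $R = J_{D_1} \cdots J_{D_{m_0}}$ be the product of the integrations in the variables $x^{(0)}$, and put
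$$
  W_0 = R, \qquad W_j = (W_{j-1} U_j)^{r - 1} W_{j-1} \quad (1 \le j \le \ell + 1), \qquad W = R^{d-1} W_{\ell + 1}.
$$
The product $W$ contains $r^{\ell + 1} + d - 1$ factors $R$, that is, $K + (d-1) m_0$ integrations.

\begin{proposition} \label{Prp_Tower}
The operator $W$ is bounded from $L_2(\R^n)$ to $W^{d,2}(\R^n)$.
\end{proposition}

\begin{proof}
Denote by $\mathcal{A}_j$ the algebra of bounded operators in $L_2(\R^n)$ that commute with all translations in the
variables $x^{(j)}, \ldots, x^{(\ell + 1)}$. Then $\mathcal{A}_{j-1} \subset \mathcal{A}_j$, and every element of
$\mathcal{A}_j$ commutes with the negative powers of $\Lambda_j$. Let us prove by induction that
\begin{equation} \label{Factorization}
  W_j = A_j^{1/2} Q_j A_j^{1/2} \quad \text{for some } Q_j \in \mathcal{A}_j \qquad (0 \le j \le \ell + 1).
\end{equation}
For $j = 0$ this holds with a unitary Fourier multiplier $Q_0$, because $|1 + \ii \xi_i| = \langle \xi_i \rangle$.

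Suppose that \eqref{Factorization} holds for $j - 1$. The Fourier transform in $x^{(j)}$ turns $U_j$ into multiplication
by $e^{\ii \eta \cdot G_j(x^{(j-1)})}$. By Lemma~\ref{Lm_Shears} and the Plancherel theorem,
$$
  A_{j-1}^{1/2} U_j A_{j-1}^{1/2} = \Lambda_j^{-\gamma_j / (r-1)} Z_j \quad \text{for some } Z_j \in \mathcal{A}_j.
$$
The operators $A_{j-1}^{1/2}$ and $Q_{j-1}$ also belong to $\mathcal{A}_j$. Hence the powers of $\Lambda_j$ can be
collected on the left:
\begin{align*}
  W_j &= A_{j-1}^{1/2} \big( Q_{j-1} A_{j-1}^{1/2} U_j A_{j-1}^{1/2} \big)^{r-1} Q_{j-1} A_{j-1}^{1/2} \\
      &= \Lambda_j^{-\gamma_j} A_{j-1}^{1/2} (Q_{j-1} Z_j)^{r-1} Q_{j-1} A_{j-1}^{1/2}.
\end{align*}
Thus $W_j = A_j Q_j$ with $Q_j \in \mathcal{A}_j$, and \eqref{Factorization} follows.

By \eqref{Params}, the operators $\Lambda_j^d W_j$, $1 \le j \le \ell + 1$, are therefore bounded. The product
$W_{\ell + 1}$ begins on the left with the factor $W_j$, the remaining factors are bounded, and $R$ commutes with
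$\Lambda_j$. Consequently, $\Lambda_j^d W$ is bounded for every $j \ge 1$. Furthermore, $W$ begins with $R^d$, and
$\Lambda_0 R$ is bounded, so that $\Lambda_0^d W$ is bounded as well. It remains to note that
$\langle \xi \rangle^d \le C \sum_{j = 0}^{\ell + 1} \langle \xi^{(j)} \rangle^d$.
\end{proof}

\subsection{The Asymptotics of $\kappa(n, d)$}

\begin{theorem} \label{Th_Main}
Let $d \ge 1$ be fixed. For every sufficiently large $n$ there exist
$$
  k \le \frac{d \ln n}{\ln\ln n} \left( 1 + O\left( \frac{(\ln\ln\ln n)^2}{\ln\ln n} \right) \right)
$$
nowhere vanishing divergence-free polynomial vector fields $X_1, \ldots, X_k$ on $\R^n$ with polynomial flows such that
\begin{enumerate}
\item the operator $J_{X_1} \cdots J_{X_k}$ is bounded from $L_2(\R^n)$ to $W^{d,2}(\R^n)$;
\item inequality \eqref{MainIneq} holds for every bounded open set $\Omega \subset \R^n$.
\end{enumerate}
Consequently, \eqref{MainAsymp} holds true.
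\end{theorem}

\begin{proof}
Let us choose the parameters first. Put $L = \ln\ln n$, $\varepsilon = (\ln L)^2 / L$ and
$$
  r = \lceil L \rceil, \qquad \ell = \lceil \log_2 L \rceil, \qquad
  h = \left\lceil \frac{(1 + a \varepsilon) \, d \ln n}{4 r^{\ell + 2} L} \right\rceil,
$$
where the constant $a > 0$ is specified below. One has $\ln(4 r^{\ell + 2} L) = O(\varepsilon L)$,
$2^{2 - \ell} = O(\varepsilon)$ and $1 - \theta^{2\ell + 3} = O(\varepsilon)$. Hence there exists a constant $a_0$,
independent of $a$ and $n$, such that for all sufficiently large $n$
$$
  \ln h \ge (1 - a_0 \varepsilon) L, \qquad
  (2^{\ell} - 4) s \ge (1 - 2^{2 - \ell}) \theta^{2\ell + 3} \frac{K}{d} - 2^{\ell}
  \ge (1 - a_0 \varepsilon) \frac{K}{d}.
$$
In particular, $h \ge \max\{d, r^{\ell + 2}\}$ for large $n$. Take $a = 3 a_0$. Since
$K = 4 r^{\ell + 2} h \ge (1 + a \varepsilon) d \ln n / L$, for large $n$ one gets
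$$
  (2^{\ell} - 4) s \ln h \ge (1 - a_0 \varepsilon)^2 (1 + 3 a_0 \varepsilon) \ln n \ge \ln n.
$$
Moreover, $\ln(m_0 + \ldots + m_{\ell}) = O(L^2) = o(\ln n)$. Therefore the number
$m_{\ell + 1} = n - m_0 - \ldots - m_{\ell}$ satisfies \eqref{LastGroup}, and Proposition~\ref{Prp_Tower} applies in
dimension $n$. The number of integrations is
$$
  k = K + (d - 1) m_0 = K \big( 1 + (d-1) r^{-\ell - 1} \big) = (1 + O(\varepsilon)) \frac{d \ln n}{L}.
$$

Let us now pass from shears to vector fields. Write $W = R V_1 R V_2 \cdots V_{\nu} R$, where each $V_j$ is either the
identity or one of $U_1, \ldots, U_{\ell + 1}$, and $(\nu + 1) m_0 = k$. Let $Y_0$ be the identity and
$Y_j = V_1 \cdots V_j$. Then
\begin{equation} \label{Conjugation}
  W Y_{\nu}^{-1} = (Y_0 R Y_0^{-1}) (Y_1 R Y_1^{-1}) \cdots (Y_{\nu} R Y_{\nu}^{-1}).
\end{equation}
One has $Y_j v = v \circ \Psi_j$, where $\Psi_j$ is a volume preserving polynomial mapping that has a polynomial inverse
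and does not change $x^{(0)}$. For $1 \le i \le m_0$ the operator $X = Y_j D_i Y_j^{-1}$ is thus a nowhere vanishing
divergence-free polynomial vector field. Its flow is $\Phi_X^t(x) = \Psi_j^{-1}(\Psi_j(x) + t e_i)$, where $e_i$ is the
$i$th basis vector, and $J_X = Y_j J_{D_i} Y_j^{-1}$. So the right-hand side of \eqref{Conjugation} has the form
$J_{X_1} \cdots J_{X_k}$. Since $Y_{\nu}$ is unitary, the first statement follows from Proposition~\ref{Prp_Tower}.

Put $\sigma(x) = x_1 + \ldots + x_{m_0}$. Each of the fields satisfies $X_j \sigma = 1$, and hence
$(1 + X_j)(e^{-\sigma} u) = e^{-\sigma} X_j u$. Therefore
$$
  e^{-\sigma} u = J_{X_1} \cdots J_{X_k} \big( e^{-\sigma} X_k \cdots X_1 u \big) \quad
  \forall u \in C_0^{\infty}(\R^n).
$$
The functions $e^{\pm \sigma}$ and their derivatives are bounded on bounded sets, which gives the second statement.
Together with Theorem~\ref{Th_Lower} it proves \eqref{MainAsymp}.
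\end{proof}

\section{Steepest Descent with Few Integrations}
\label{Section_Descent}

In this section $\Omega = (0, \pi)^n$, $n \ge 2$, and $H$ is the space $W^{1,2}_0(\Omega)$ with the norm
$\|u\|_H = \|\nabla u\|_2$. A \emph{sine polynomial} is a finite linear combination of the functions
$\prod_{i=1}^n \sin(\alpha_i x_i)$, where the frequency $\alpha$ is a vector of positive integers.

We impose the boundary condition by odd reflections, which require no further integrations. Choose
$\chi \in C_0^{\infty}(-\pi/4, 5\pi/4)$ such that $\chi(t) + \chi(-t) + \chi(2\pi - t) = 1$ on $[0, \pi]$. Let $\Pi$ be
the operator that applies the transformation
$$
  u(t) \mapsto (\chi u)(t) - (\chi u)(-t) - (\chi u)(2\pi - t), \qquad 0 < t < \pi,
$$
in each of the $n$ variables. It takes smooth functions to smooth functions vanishing on $\partial \Omega$, and so it is
bounded from $W^{1,2}(\R^n)$ to $H$. On the cube $\omega_0 = (\pi/4, 3\pi/4)^n$ one always has $\Pi u = u$. The same
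equality holds on the whole of $\Omega$ if $u$ is supported in $\omega_0$, or if $u$ coincides with a sine polynomial on
$(-\pi/4, 5\pi/4)^n$.

Let $X_1, \ldots, X_k$ be the fields from Theorem~\ref{Th_Main} with $d = 1$, or those constructed in
Proposition~\ref{Prp_Sqrt}. Put
\begin{equation} \label{NewSubst}
  S = \Pi J_{X_1} \cdots J_{X_k} \colon L_2(\R^n) \to H, \qquad P = (1 + X_k) \cdots (1 + X_1).
\end{equation}
Fix $\chi_1 \in C_0^{\infty}(\R^n)$ equal to $1$ on $(-\pi/4, 5\pi/4)^n$. Taking $v = P(\chi_1 u)$, one sees that
\begin{equation} \label{SineRepr}
  \text{every sine polynomial } u \text{ has the form } u = Sv \text{ with } \|v\|_2 \le C \|u\|_{W^{k,2}(\Omega)}.
\end{equation}
In particular, the range of $S$ is dense in $H$.

Suppose that $\mathcal{I}$ is continuous and G\^ateaux differentiable on $W^{1,2}(\Omega)$, as it is under the growth
conditions of \cite{Dolgopolik}. Then the unconstrained functional $F(v) = \mathcal{I}(\overline{u} + Sv)$ has the same
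infimum as problem \eqref{MainProblem}. The transpose of $J_X$ is $J_{-X}$, so the gradient of $F$ is
$$
  \nabla F(v) = J_{-X_k} \cdots J_{-X_1} \Pi^t \, \mathcal{I}'[\overline{u} + Sv].
$$
Here $\Pi^t$ is the odd periodic extension followed by multiplication by $\prod_i \chi(x_i)$. The product
$J_{-X_k} \cdots J_{-X_1} \Pi^t$ is the transpose of $S$, and it is extended by continuity from $L_2(\Omega)$ to the
dual of $H$. Thus the direction of steepest descent $-\nabla F(v) / \|\nabla F(v)\|_2$ is obtained from the
Euler--Lagrange expression by $k$ one-dimensional integrations.

In order to compare different methods, let us call a bounded linear operator $S \colon L_2(\R^n) \to H$ a
\emph{substitution of order} $k$ if the following holds. There exist a nonempty open set $\omega \subset \Omega$,
nowhere vanishing vector fields $X_j$ and smooth real functions $c_j$ on $\omega$ such that the operator
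$P = (X_k + c_k) \cdots (X_1 + c_1)$ satisfies
\begin{equation} \label{SubstDef}
  SPu = u \quad \forall u \in C_0^{\infty}(\omega), \qquad
  \|PSv\|_{L_2(\omega)} \le C \|v\|_2 \quad \forall v \in L_2(\R^n).
\end{equation}
This condition is local and does not prescribe how the boundary values are handled. The operator \eqref{NewSubst} is a
substitution of order $k$ with $\omega = \omega_0$. The method of \cite{Dolgopolik} corresponds to
\begin{equation} \label{OldSubst}
  Sv = T \, Pr_{L_0} (v|_{\Omega}),
\end{equation}
where $Pr_{L_0}$ is the orthogonal projector onto the functions with zero integrals along all coordinate lines in
$\Omega$. By \cite{Dolgopolik}, Theorem~3, the operator $T$ maps these functions into the closure of
$C_0^{\infty}(\Omega)$ in the mixed derivative norm, and hence into $H$. So \eqref{OldSubst} is a substitution of order
$n$ with $P = D_n \cdots D_1$ and $\omega = \Omega$. It satisfies \eqref{SineRepr} with $k = n$, where $v$ equals $Pu$
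in $\Omega$ and zero elsewhere.

Consider the Poisson problem, i.e. the minimization of
$\mathcal{I}_g(u) = \int_{\Omega} (\frac12 |\nabla u|^2 - g u) \, dx$ over $H$. Given a substitution $S$ and a step
$0 < \tau \le \|S\|^{-2}$, apply to $F(v) = \mathcal{I}_g(Sv)$ the gradient method $v_0 = 0$,
$v_{N+1} = v_N - \tau \nabla F(v_N)$. Its worst-case error is
$$
  \mathcal{E}_N = \sup_{\|g\|_2 \le 1} \Big( \mathcal{I}_g(S v_N) - \min_{H} \mathcal{I}_g \Big).
$$
The passage from spectral information to power rates of convergence is standard (see \cite{VelikanovYarotsky} and the
references therein). In the present setting it gives the following result.

\begin{theorem} \label{Th_Rate}
Let $S$ be a substitution of order $k$. Then $n \le k + k^2 + \ldots + k^k$, so that $k \ge 2$, and
$$
  \mathcal{E}_N \ge c N^{-1/(k-1)} \quad \forall N \ge 1.
$$
If $S$ also satisfies \eqref{SineRepr}, as the substitutions \eqref{NewSubst} and \eqref{OldSubst} do, then
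$\mathcal{E}_N \le C N^{-1/(k-1)}$. The constants depend on $S$ and $\tau$, but not on $N$.
\end{theorem}

\begin{proof}
The first condition in \eqref{SubstDef} gives $\|u\|_H \le \|S\| \, \|Pu\|_2$ for $u \in C_0^{\infty}(\omega)$. This
implies \eqref{AllWords} with $d = 1$ on any ball whose closure lies in $\omega$, and Theorem~\ref{Th_Lower} yields the
bound on $n$.

Let $u_g$ be the minimizer of $\mathcal{I}_g$, so that $\langle u_g, u \rangle_H = \int_{\Omega} g u \, dx$ for all
$u \in H$. Let $S^* \colon H \to L_2(\R^n)$ be the adjoint of $S$. Then $\nabla F(v) = S^*(Sv - u_g)$, and therefore
\begin{equation} \label{ErrorFormula}
  \mathcal{I}_g(S v_N) - \mathcal{I}_g(u_g) = \frac12 \big\| (1 - \tau S S^*)^N u_g \big\|_H^2.
\end{equation}
Note that the spectrum of $\tau S S^*$ lies in $[0, 1]$.

To prove the lower bound, choose $x_0 \in \omega$, a vector $\xi$ that is not orthogonal to any $X_j(x_0)$, and
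$\psi \in C_0^{\infty}(\omega)$ with $\psi(x_0) \ne 0$. Put $\psi_{\lambda} = \psi \cos(\lambda \xi \cdot x)$, and let
$P^t$ be the formal transpose of $P$. Its principal symbol does not vanish at $(x_0, \xi)$. Hence for large $\lambda$
one has $\|P^t \psi_{\lambda}\|_2 \ge c \lambda^k$ and $\|P^t \psi_{\lambda}\|_H \le C \lambda^{k+1}$. For
$g = P^t \psi_{\lambda} / \|P^t \psi_{\lambda}\|_2$ it follows that
$1 = \langle u_g, g \rangle_H \le C \lambda \|u_g\|_H$. By the second condition in \eqref{SubstDef},
$$
  |\langle S^* u_g, v \rangle| = \Big| \int_{\Omega} g \, Sv \, dx \Big|
  \le C \lambda^{-k} \Big| \int_{\omega} \psi_{\lambda} \, PSv \, dx \Big| \le C \lambda^{-k} \|v\|_2.
$$
Since $(1 - t)^{2N} \ge 1 - 2Nt$ on $[0, 1]$, formula \eqref{ErrorFormula} gives
$$
  2 \mathcal{E}_N \ge \|u_g\|_H^2 - 2 N \tau \|S^* u_g\|_2^2 \ge c \lambda^{-2} - C N \lambda^{-2k}.
$$
It remains to take $\lambda = \lambda_0 N^{1/(2k - 2)}$ with a sufficiently large constant $\lambda_0$.

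To prove the upper bound, let $\|g\|_2 \le 1$ and $\lambda \ge 1$. Let $u$ be the part of the sine series of $u_g$ with
frequencies of Euclidean length at most $\lambda$. By the Parseval identity, $\|u_g - u\|_H \le \lambda^{-1}$ and
$\|u\|_{W^{k,2}(\Omega)} \le C \lambda^{k-2}$. By \eqref{SineRepr}, $u = Sv$ with $\|v\|_2 \le C \lambda^{k-2}$. The
inequality $t (1 - t)^{2N} \le 1/(2N)$ on $[0,1]$ shows that $\|(1 - \tau S S^*)^N S\| \le (2 N \tau)^{-1/2}$.
Consequently,
$$
  \big\| (1 - \tau S S^*)^N u_g \big\|_H \le \lambda^{-1} + C N^{-1/2} \lambda^{k-2},
$$
and the choice $\lambda = N^{1/(2k-2)}$ completes the proof.
\end{proof}

Combining Theorems \ref{Th_Lower}--\ref{Th_Rate}, we obtain the limit of what substitutions of this type can achieve.

\begin{corollary}
For the substitution \eqref{OldSubst} the error $\mathcal{E}_N$ has the exact order $N^{-1/(n-1)}$. Let $\beta_n$ be the
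supremum of all $\beta$ such that $\mathcal{E}_N = O(N^{-\beta})$ for some substitution of any order on $(0, \pi)^n$
and some admissible constant step. Then
$$
  \beta_n = (1 + o(1)) \frac{\ln\ln n}{\ln n} \quad \text{as } n \to \infty.
$$
\end{corollary}

\section{Conclusion}

We have shown that the number $n$ of integrations used in \cite{Dolgopolik} is optimal for commuting vector fields,
while for general smooth fields the optimal number is asymptotic to $\ln n / \ln\ln n$. We end with one extension and
some questions.

\subsection{Other Exponents of Integrability}

For integrands of growth $p \in (1, \infty)$, $p \ne 2$, one needs an iterated integral that maps $L_p$ into $W^{1,p}$.
For fixed $p$ the least number of integrations still has the order $\ln n / \ln\ln n$. Indeed, the proof of
Theorem~\ref{Th_Lower} works in $L_p$ with the exponent $1/2$ replaced by $1/p$. For the upper bound write
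$1/p = (1 - t)/p_0 + t/2$ with $p_0 \in (1, \infty)$ and $t \in (0, 1)$, and apply Theorem~\ref{Th_Main} with
$d \ge 1/t$. The operator $J_{X_1} \cdots J_{X_k}$ is bounded in $L_{p_0}$ and maps $L_2$ into $W^{d,2}$. By complex
interpolation (\cite{BerghLofstrom}, Theorem~6.4.5) it maps $L_p$ into the Bessel potential space $H^{td}_p(\R^n)$,
which is contained in $W^{1,p}(\R^n)$. We do not know the sharp constant for $p \ne 2$.

\subsection{Open Questions}

\begin{itemize}
\item The tower of shears improves on Proposition~\ref{Prp_Sqrt} only in extremely high dimensions, and we have not
estimated how the constants in \eqref{MainIneq} and in Theorem~\ref{Th_Rate} grow with $n$. Our results therefore do
not assert a gain in computing time. How many integrations are needed if the fields are normalized and the constants
are required to grow polynomially in $n$?

\item What is the second term in \eqref{MainAsymp}, and what are the exact values of $\kappa(n, 1)$ for moderate $n$?

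\item Theorem~\ref{Th_Lower} uses the fact that a product of $k$ factors involves at most $k$ different fields. Can a
linear combination of many iterated integrals, each of length bounded independently of $n$, map $L_2$ boundedly onto a
dense subspace of $W^{1,2}_0(\Omega)$?
\end{itemize}

\end{document}
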